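\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\K}{\mathbb K}

\begin{document}
\title{\bf Best constants in the perturbation bounds of $A_{T,S}^{(2)}$\\ and the distance to Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Du and Xue bounded the norm and the error of $A_{T,S}^{(2)}$ on Hilbert spaces under small perturbations of $A$, $T$ and $S$. We determine the best constants in bounds of their form for every pair of real or complex Banach spaces of dimension at least two. Their norm bound holds unchanged only on Hilbert spaces and Radon planes. These are also exactly the spaces in which the gap is a metric, which answers a question of Markus. The best constant in the error bound is $\sigma(X)=\sup\|I-P\|/\|P\|$, taken over nonzero projections. For $\dim X\ge3$ we prove $\sigma(X)\ge d(F,\ell_2^n)^{c/\log_2 n}$ for every subspace $F$ of finite dimension $n\ge2$, where $c>0$ is absolute. This lower bound is sharp up to the value of $c$.
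\end{abstract}

\section{Introduction}

Throughout, $X$ and $Y$ are Banach spaces of dimension at least two over $\K=\mathbb R$ or $\mathbb C$. We write $B(X,Y)$ for the bounded operators, and $R(\cdot)$, $N(\cdot)$ for range and kernel. Given $A\in B(X,Y)$ and closed subspaces $\{0\}\ne T\subset X$, $S\subset Y$, the outer inverse $G=A_{T,S}^{(2)}\in B(Y,X)$ is determined by
$$
GAG=G,\quad R(G)=T,\quad N(G)=S.
$$
It exists exactly when $N(A)\cap T=\{0\}$ and $AT\dotplus S=Y$. We put $\kappa=\|A\|\|G\|\ge1$. For perturbed data $\bar A=A+E$, $T'$, $S'$ we put $\bar G=\bar A_{T',S'}^{(2)}$, $\delta_T=\hat\delta(T,T')$ and $\delta_S=\hat\delta(S,S')$, where $\hat\delta$ is the gap.

Consider the bounds
\begin{align}
\label{norm}\|\bar G\|&\le\frac{\|G\|}{1-\|G\|\big[\|E\|+\|A\|(a_1\delta_T+a_2\delta_S)\big]},\\
\label{err}\|\bar G-G\|&\le\frac{\|G\|^2\big[\|E\|+\|A\|(b_1\delta_T+b_2\delta_S)\big]}{1-\|G\|\big[\|E\|+\|A\|(a_1\delta_T+a_2\delta_S)\big]}.
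\end{align}
Du and Xue \cite[Theorem 3.6]{DXH} proved them on complex Hilbert spaces with $a_1=a_2=1$ and $b_1=b_2=\frac{1+\sqrt5}2$, provided that $\max\{\delta_T,\delta_S\}<(1+\kappa)^{-2}$ and $\|G\|\|E\|<(1+\kappa)^{-1}$. In their estimates for arbitrary Banach spaces \cite{DXB}, the gaps carry the coefficient $1+\kappa$, to first order, in place of a multiple of $\kappa$. Related results in Banach spaces and algebras are in \cite{Bo,CX}.

In this paper we ask how far the constants of \cite{DXH} can be lowered and how far the Hilbert space hypothesis can be relaxed. The answer is given by two numbers, in which $x,y\in X$ and $f\in X^*$:
\begin{align*}
k(X)&=\sup\{\|y-f(y)x\| : \|x\|=\|y\|=\|f\|=f(x)=1\},\\
\sigma(X)&=\sup\{\|f(x)y-f(y)x\| : \|x\|=\|y\|=\|f\|=1\}.
\end{align*}
For real spaces, $k(X)$ is the Lipschitz constant of the radial projection \cite{Th}. Theorem \ref{T1} shows that, for each pair $X,Y$, the least constants valid for all small perturbations are
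$$
a_1=k(X),\quad a_2=k(Y),\quad b_1=\sigma(X),\quad b_2=\sigma(Y).
$$
On Hilbert spaces all four equal $1$. Optimality here is among constants that do not depend on $\kappa$. On other spaces the coefficient $1+\kappa$ of \cite{DXB} can be the better one for large $\kappa$. We do not try to optimize the admissible size of the perturbations.

Theorem \ref{T2} shows that $k(X)$ or $\sigma(X)$ equals $1$ only on Hilbert spaces and Radon planes, and that this happens exactly when $\hat\delta$ satisfies the triangle inequality. Gohberg and Markus observed that this inequality can fail, and Markus asked for a description of the spaces in which it holds (see \cite[3.10--3.11]{Os}). We know of no earlier answer.

Our principal lower bound is Theorem \ref{T3}. Let $d(F)$ be the Banach--Mazur distance from a finite--dimensional space $F$ to Euclidean space, and let $d_2(X)$ be the supremum of $d(V)$ over two--dimensional subspaces $V\subset X$. Stern \cite{St} proved $\|I-P\|\le d_2(X)^2\|P\|$ for nontrivial projections $P$, which amounts to $\sigma(X)\le d_2(X)^2$. We prove the converse
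$$
\sigma(X)\ge d_2(X)^c\qquad(\dim X\ge3)
$$
with an absolute, non--explicit $c>0$. So the best error constant grows linearly with the deviation from Hilbert space. The qualitative fact that $\sigma(X)=1$ forces an inner product when $\dim X\ge3$ follows from classical theorems on norm--one projections and symmetric orthogonality \cite{Bh,Ja,Kk}. Stability versions of such theorems were given by Gruber \cite{Gr} and Kalton \cite{Kl}. An argument that uses only the existence of projections of norm close to $1$ must lose a square root (Example \ref{E2}), so we take a different route, through Gleason's theorem.

\section{Preliminaries}

For closed subspaces $M,N$ of $X$, let $\delta(M,N)$ be the supremum of $\dist(x,N)$ over the unit ball of $M$, and let $\hat\delta(M,N)=\max\{\delta(M,N),\delta(N,M)\}$. The annihilator of $M$ in $X^*$ is $M^\perp$, and $[x]$ is the span of $x$. Lines and planes are subspaces of dimension one and two over $\K$. We quote three results.

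\begin{proposition}\label{known}
\begin{enumerate}
\item[$(1)$] {\rm\cite[IV, Theorem 2.9]{Ka}} $\hat\delta(M^\perp,N^\perp)=\hat\delta(M,N)$.
\item[$(2)$] {\rm\cite{Kk,Bh}} A three--dimensional real or complex normed space in which every plane is the range of a norm--one projection is Euclidean.
\item[$(3)$] {\rm\cite{Gl}} Let $u\ge0$ be a function on the Euclidean unit sphere of $\K^3$ whose sum is the same over all orthonormal bases. Then $u(x)=\langle Hx,x\rangle$ for a self--adjoint $H$.
\end{enumerate}
\end{proposition}

Clearly $1\le k(X)\le\sigma(X)\le2$. By the Hahn--Banach theorem, neither constant increases on passing to a subspace. Also, $\sigma(X)$ is the supremum of $|f(x)g(y)-f(y)g(x)|$ over unit $x,y\in X$ and $f,g\in X^*$, and $k(X)$ is the same supremum restricted to $f(x)=1$. Regarding $x,y$ as functionals on $X^*$ gives
\begin{equation}\label{dual}
k(X)\le k(X^*),\qquad\sigma(X)\le\sigma(X^*).
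\end{equation}
The vector $f(x)y-f(y)x$ is unchanged when a multiple of $x$ is added to $y$. So for unit $x,f$ and all $y$,
\begin{align}
\label{sig}\|f(x)y-f(y)x\|&\le\sigma(X)\dist(y,[x]),\\
\label{kk}\|y-f(y)x\|&\le k(X)\dist(y,[x])\quad\text{if }f(x)=1.
\end{align}

Write $x\perp_By$ if $\|x+\lambda y\|\ge\|x\|$ for all $\lambda\in\K$. For a unit vector $x$, this means that $f(y)=0$ for some $f$ with $\|f\|=f(x)=1$. For any $f$ with $\|f\|=f(x)=1$ and any $y$, the vector $z=y-f(y)x$ satisfies $x\perp_Bz$ and $\dist(z,[x])\le\|y\|$. Together with (\ref{kk}) this gives
\begin{equation}\label{orth}
k(X)=\sup\Big\{\frac{\|y\|}{\dist(y,[x])} : x\perp_By,\ x\ne0,\ y\ne0\Big\}.
\end{equation}
Hence $k(X)=1$ if and only if $\perp_B$ is symmetric. A two--dimensional space with this property is called a Radon plane. The real plane whose unit ball is a regular hexagon is a non--Euclidean example \cite{MS}.

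\begin{lemma}\label{Lsig}
Let $P$ run over the nonzero bounded projections on $X$, and $x,y$ over linearly independent unit vectors. Then
$$
\sigma(X)=\sup_P\frac{\|I-P\|}{\|P\|}=\sup_{x,y}\frac{\dist(y,[x])}{\dist(x,[y])}.
$$
Hilbert spaces have $\sigma=1$. If $U\colon X\to Z$ is an isomorphism, then $\sigma(X)\le(\|U\|\|U^{-1}\|)^2\sigma(Z)$.
\end{lemma}
\begin{proof}
Call the two suprema $\sigma_1$ and $\sigma_2$. If $x,y,f$ are unit and $f(x)\ne0$, the projection $P=f(\cdot)x/f(x)$ satisfies $\|f(x)y-f(y)x\|=\|(I-P)y\|/\|P\|$. Such triples are dense, so $\sigma(X)\le\sigma_1$.

Next let $z=\alpha x+\beta y$ with unit vectors $x\in R(P)$ and $y\in N(P)$. Then $\dist(x,[y])\ge1/\|P\|$, and so
$$
\|z\|\ge|\beta|\dist(y,[x])\ge\frac{\|(I-P)z\|}{\sigma_2\|P\|}.
$$
Thus $\sigma_1\le\sigma_2$. Given independent unit $x,y$, choose a unit $f$ with $f(y)=0$ and $f(x)=\dist(x,[y])$. Then (\ref{sig}) yields $\sigma_2\le\sigma(X)$.

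In a Hilbert space the two distances are equal. The last assertion follows by comparing $P$ with $UPU^{-1}$.
\end{proof}

We shall use the antinorm of a plane $V\subset X$ (see \cite{MS}). Fix a nonzero alternating bilinear form $\omega$ on $V$, and put
$$
\|x\|_a=\sup\{|\omega(x,y)| : y\in V,\ \|y\|=1\},\qquad\rho_V(x)=\|x\|_a/\|x\|.
$$
For $x\ne0$, the functional $\omega(x,\cdot)$ has kernel $[x]$ and norm $\|x\|_a$. From this and Lemma \ref{Lsig},
\begin{equation}\label{anti}
\dist(y,[x])=\frac{|\omega(x,y)|}{\|x\|_a},\qquad
\sigma(X)=\sup_V\sup_{x,y\in V\setminus\{0\}}\frac{\rho_V(y)}{\rho_V(x)}.
\end{equation}

For a fixed $A\in B(X,Y)$ and closed subspaces $T\ne\{0\}$, $S\ne Y$, set
$$
\gamma(T,S)=\inf_{x\in T,\ \|x\|=1}\dist(Ax,S),\qquad
\gamma_*(T,S)=\inf_{g\in S^\perp,\ \|g\|=1}\|(g\circ A)|_T\|.
$$

\begin{lemma}\label{Lex}
$A_{T,S}^{(2)}$ exists if and only if $\gamma(T,S)$ and $\gamma_*(T,S)$ are positive. Both numbers then equal $\|A_{T,S}^{(2)}\|^{-1}$.
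\end{lemma}
\begin{proof}
Let $Q\colon Y\to Y/S$ be the quotient map and $B=QA|_T$. The outer inverse exists exactly when $B$ is bijective. It is then $B^{-1}Q$ and has norm $\|B^{-1}\|$. The numbers $\gamma$ and $\gamma_*$ are the minimum moduli of $B$ and $B^*$.
\end{proof}

The next two lemmas are needed only for Theorem \ref{T3}. The first follows from Gleason's theorem by compactness. Let $\Sigma$ be the Euclidean unit sphere of $\K^3$.

\begin{lemma}\label{LG}
There is an absolute constant $C_0$ with the following property. If $u\colon\Sigma\to\mathbb R$ is continuous and its sums over any two orthonormal bases differ by at most $\eta$, then there is a self--adjoint $H$ with $|u(x)-\langle Hx,x\rangle|\le C_0\eta$ on $\Sigma$.
\end{lemma}
\begin{proof}
Let $\mathcal Q$ be the finite--dimensional real space of the functions $\langle Hx,x\rangle$ with $H=H^*$. Suppose that no $C_0$ works. Subtracting orthogonal projections onto $\mathcal Q$ in $L^2(\Sigma)$ and rescaling, we obtain continuous functions $u_j$, orthogonal to $\mathcal Q$, with $\max|u_j|=1$ and $\eta_j\to0$. After composing with unitaries and changing signs, we may assume that $u_j(x_0)=1$ at one fixed point $x_0$.

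Choose a finite set $D\subset\Sigma$ such that elements of $\mathcal Q$ are determined by their values on $D$, and pass to a subsequence that converges on $D$. Let $v$ be any cluster point of this subsequence in the compact space $[-1,1]^\Sigma$. Then $v$ has the same sum over all orthonormal bases, and Proposition \ref{known} (3), applied to $v+1$, gives $v\in\mathcal Q$. All cluster points agree on $D$, so there is only one. Thus $u_j\to v$ pointwise. By dominated convergence $v$ is orthogonal to $\mathcal Q$, so $v=0$. This contradicts $v(x_0)=1$.
\end{proof}

The second uses Gaussian averages in the manner of \cite{Kw,FLM}.

\begin{lemma}\label{Ldim}
If $F\subset X$ has finite dimension $n\ge2$, then $d(F)\le d_2(X)^{6\log_2n}$.
\end{lemma}
\begin{proof}
Put $J=d_2(X)^2$ and $m=\lceil\log_2(n^2+1)\rceil\le3\log_2n$. For all $x,y$, the number $\frac12(\|x+y\|^2+\|x-y\|^2)$ is within a factor $J$ of $\|x\|^2+\|y\|^2$. By induction, for $2^m$ independent symmetric random vectors $\xi_i$, the number $\mathbb E\|\sum\xi_i\|^2$ is within a factor $J^m$ of $\sum\mathbb E\|\xi_i\|^2$.

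Identify $F$ with $\K^n$. For a positive semidefinite matrix $W$, let $\ell(W)=\mathbb E\|\xi\|^2$, where $\xi$ is centered Gaussian with covariance $W$ (circularly symmetric if $\K=\mathbb C$). Let $\mathcal C$ be the convex hull of $\{xx^*:\|x\|=1\}$. It is compact and does not contain $0$. By Carath\'eodory's theorem, each $W\in\mathcal C$ is a convex combination $\sum c_ix_ix_i^*$ of at most $n^2+1$ such matrices. Taking $\xi_i=\sqrt{c_i}\,g_ix_i$ with independent standard Gaussians $g_i$, we get $J^{-m}\le\ell(W)\le J^m$.

Let $\lambda>J^{2m}$. Since $\ell$ is homogeneous, $\mathcal C$ is disjoint from the closed convex set $\bigcup_{\mu\ge\lambda}\mu\,\mathcal C$. So some real linear functional $\phi$ on the self--adjoint matrices has $\max_{\mathcal C}\phi<\lambda\min_{\mathcal C}\phi$. As $\lambda>1$, the minimum is positive. The Euclidean norm $\phi(xx^*)^{1/2}$ now shows that $d(F)\le\sqrt\lambda$. Hence $d(F)\le J^m$.
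\end{proof}

\section{Main results}

The following lemma replaces the Hilbert space identity $\hat\delta(M,N)=\|P_M-P_N\|$.

\begin{lemma}\label{Lkey}
Let $M,N$ be closed subspaces of $X$, let $x\in X$ and let $f\in X^*$. Then
\begin{enumerate}
\item[$(1)$] $\dist(x,N)\le\dist(x,M)+k(X)\|x\|\delta(M,N)$.
\item[$(2)$] $\|f|_M\|\le\|f|_N\|+k(X)\|f\|\delta(M,N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $m\in M$, and let $z$ be a point of $[m]$ nearest to $x$. Then $x-z\perp_Bz$, so (\ref{orth}) gives $\|z\|\le k(X)\dist(z,[x-z])\le k(X)\|x\|$. (This is trivial if $z=0$ or $z=x$.) Therefore
$$
\dist(x,N)\le\|x-z\|+\|z\|\delta(M,N)\le\|x-m\|+k(X)\|x\|\delta(M,N).
$$
Take the infimum over $m$.

(2) We may assume that $M$ and $N$ are nonzero. Let $y\in M$ and $z\in N$ be unit vectors, and let $\|g\|=g(z)=1$. By (\ref{kk}),
$$
|f(y)|\le|g(y)||f(z)|+\|f\|\|y-g(y)z\|\le\|f|_N\|+k(X)\|f\|\dist(y,[z]).
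$$
Take the infimum over $z$ and then the supremum over $y$.
\end{proof}

\begin{proposition}\label{P1}
Suppose that $G=A_{T,S}^{(2)}$ exists and that the closed subspaces $T'$, $S'$ satisfy $2\kappa(\delta_T+\delta_S)<1$. Then $G'=A_{T',S'}^{(2)}$ exists and
\begin{enumerate}
\item[$(1)$] $\|G'\|^{-1}\ge\|G\|^{-1}-\|A\|\big(k(X)\delta_T+k(Y)\delta_S\big)$.
\item[$(2)$] $\|G'-G\|\le\|A\|\|G\|\|G'\|\big(\sigma(X)\delta_T+\sigma(Y)\delta_S\big)$.
\end{enumerate}
The hypothesis on the gaps holds in particular when $\max\{\delta_T,\delta_S\}<(1+\kappa)^{-2}$.
\end{proposition}
\begin{proof}
The last sentence follows from $(1+\kappa)^2\ge4\kappa$. Both gaps are less than $1$, so $T'\ne\{0\}$ and $S'\ne Y$. Lemma \ref{Lkey} gives
\begin{align}
\label{g1}\gamma(T',S')&\ge\gamma(T',S)-k(Y)\|A\|\delta_S,\\
\label{g2}\gamma_*(T',S')&\ge\gamma_*(T,S')-k(X)\|A\|\delta_T.
\end{align}
A unit vector of $T'$ has distance at most $2\delta_T$ from the unit sphere of $T$. Hence $\gamma(T',S)\ge\gamma(T,S)-2\|A\|\delta_T$. In the same way, by Proposition \ref{known} (1), $\gamma_*(T,S')\ge\gamma_*(T,S)-2\|A\|\delta_S$. Since $k\le2$, both $\gamma(T',S')$ and $\gamma_*(T',S')$ are at least $\|G\|^{-1}-2\|A\|(\delta_T+\delta_S)>0$. So $G'$ exists by Lemma \ref{Lex}.

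The case $S'=S$ shows that $A_{T',S}^{(2)}$ exists as well. By Lemma \ref{Lex} and (\ref{g2}),
$$
\gamma(T',S)=\gamma_*(T',S)\ge\|G\|^{-1}-k(X)\|A\|\delta_T.
$$
Inserting this in (\ref{g1}) proves (1).

For (2), write $G'-G=(I-GA)G'-G(I-AG')$. The operator $I-GA$ vanishes on $T$, and $R(G')=T'$. The operator $G$ vanishes on $S$, and $R(I-AG')=S'$. Thus
$$
\|G'-G\|\le\|I-GA\|\,\delta_T\|G'\|+\|G\|\,\delta_S\|I-AG'\|.
$$
Apply Lemma \ref{Lsig} to the nonzero projections $GA$ and $AG'$.
\end{proof}

We can now identify all four constants.

\begin{theorem}\label{T1}
Let $X,Y$ be Banach spaces of dimension at least two.
\begin{enumerate}
\item[$(1)$] Put $a_1=k(X)$, $a_2=k(Y)$, $b_1=\sigma(X)$ and $b_2=\sigma(Y)$. Suppose that $G$ exists, that $2\kappa(\delta_T+\delta_S)<1$, and that the denominator in $(\ref{norm})$ is positive. Then $\bar G$ exists and $(\ref{norm})$, $(\ref{err})$ hold.
\item[$(2)$] Let $a_1,a_2,b_1,b_2\ge0$. Suppose that, whenever $A$ has rank one and $G$ exists, $(\ref{norm})$ holds for $E=0$ and all $T',S'$ sufficiently close to $T,S$. Then $a_1\ge k(X)$ and $a_2\ge k(Y)$. The same assumption on $(\ref{err})$ implies $b_1\ge\sigma(X)$ and $b_2\ge\sigma(Y)$.
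\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $G'=A_{T',S'}^{(2)}$, and let $D$ be the denominator in (\ref{norm}). By Proposition \ref{P1} (1), $\|G'\|^{-1}-\|E\|\ge D/\|G\|>0$. As in \cite[Lemma 3.5]{DXH}, the operator $(I+G'E)^{-1}G'=G'(I+EG')^{-1}$ is an outer inverse of $\bar A$ with range $T'$ and kernel $S'$. So it is $\bar G$, and
$$
\|\bar G\|\le\frac{\|G'\|}{1-\|G'\|\|E\|}\le\frac{\|G\|}D.
$$
Moreover $\bar G-G=(I+G'E)^{-1}(G'-G-G'EG)$. Proposition \ref{P1} (2) gives
$$
\|\bar G-G\|\le\frac{\|G'\|\|G\|}{1-\|G'\|\|E\|}\big[\|E\|+\|A\|(b_1\delta_T+b_2\delta_S)\big],
$$
and (\ref{err}) follows.

(2) Let $(Z,\Phi)$ be either $(X,X^*)$ or $(Y^*,Y)$, and regard $\Phi$ as a subspace of $Z^*$. Take independent unit vectors $z,w\in Z$ and a unit $f\in\Phi$ with $f(z)\ne0$. For small $\tau\in\K$ put $z_\tau=z+\tau w$.

If $Z=X$, fix unit $y_0\in Y$ and $g_0\in Y^*$ with $g_0(y_0)=1$. Let $A=f(\cdot)y_0$. Its outer inverse with range $[z_\tau]$ and kernel $N(g_0)$ is $G_\tau=g_0(\cdot)z_\tau/f(z_\tau)$.

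If $Z=Y^*$, fix unit $x_0\in X$ and $f_0\in X^*$ with $f_0(x_0)=1$. Let $A=f_0(\cdot)f$. Its outer inverse with range $[x_0]$ and kernel $N(z_\tau)$ is $G_\tau=z_\tau(\cdot)x_0/f(z_\tau)$.

In both cases $\|A\|=1$ and
$$
\|G_\tau\|=\frac{\|z_\tau\|}{|f(z_\tau)|},\qquad
\|G_\tau-G_0\|=\frac{|\tau|\,\|f(z)w-f(w)z\|}{|f(z)||f(z_\tau)|}.
$$
Only one subspace moves. Using Proposition \ref{known} (1) in the second case, its gap from the initial position is
$$
\hat\delta([z],[z_\tau])=|\tau|\max\Big\{\dist(w,[z_\tau]),\frac{\dist(w,[z])}{\|z_\tau\|}\Big\}
=|\tau|\big(\dist(w,[z])+o(1)\big).
$$
Let $a,b$ be the constants attached to this subspace. Dividing (\ref{err}) by $|\tau|$ and letting $\tau\to0$, we get
\begin{equation}\label{lb}
\|f(z)w-f(w)z\|\le b\dist(w,[z])\le b.
\end{equation}
Next assume $z\perp_Bw$, and let $\tau\to0$ with $\tau f(w)/f(z)\le0$. Then $\|G_\tau\|^{-1}\le|f(z)|-|\tau||f(w)|$, whereas (\ref{norm}) says $\|G_\tau\|^{-1}\ge|f(z)|-a\,\hat\delta([z],[z_\tau])$. So
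\begin{equation}\label{la}
|f(w)|\le a\dist(w,[z]).
\end{equation}
By homogeneity and continuity, (\ref{lb}) and (\ref{la}) hold for all $f$ in the unit ball of $\Phi$. By Goldstine's theorem they hold on the unit ball of $Z^*$. Hence $b\ge\sigma(Z)$ and, by (\ref{orth}), $a\ge k(Z)$. For $Z=Y^*$ we finish with (\ref{dual}).
\end{proof}

The next theorem describes the spaces on which the norm bound of \cite[Proposition 3.2]{DXH} survives, and answers the question of Markus.

\begin{theorem}\label{T2}
Let $X,Y$ be Banach spaces of dimension at least two. The following conditions are equivalent.
\begin{enumerate}
\item[$(1)$] $\|A_{T',S}^{(2)}\|\le\|G\|/(1-\kappa\delta_T)$ whenever $A\in B(X,Y)$, $G=A_{T,S}^{(2)}$ exists and $\delta_T<(1+\kappa)^{-2}$.
\item[$(2)$] $k(X)=1$.
\item[$(3)$] $\hat\delta$ satisfies the triangle inequality on the closed subspaces of $X$.
\item[$(4)$] $\hat\delta$ satisfies the triangle inequality on the lines of $X$.
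\item[$(5)$] $\sigma(X)=1$.
\item[$(6)$] $X$ is a Hilbert space or a Radon plane.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{T1}, whose proof moves $T$ and $S$ separately, gives $(1)\Leftrightarrow(2)$. Lemma \ref{Lkey} (1) gives $\delta(L,N)\le\delta(L,M)+k(X)\delta(M,N)$, so $(2)\Rightarrow(3)$. The implications $(3)\Rightarrow(4)$ and $(5)\Rightarrow(2)$ are clear.

$(4)\Rightarrow(5)$. Let $x,y$ span a plane $V$, normalize $\omega(x,y)=1$, and put $x_s=x+s(y-x)$ for real $s$. Then $\omega(x_s,x_t)=t-s$. Set
$$
w(s)=(\|x_s\|\|x_s\|_a)^{-1/2},\qquad v(s)=\tfrac12\log\rho_V(x_s).
$$
By (\ref{anti}), $\delta([x_s],[x_t])=|s-t|/(\|x_s\|\|x_t\|_a)$. Therefore
$$
\theta(s,t):=\hat\delta([x_s],[x_t])=|s-t|\,w(s)w(t)\,e^{|v(s)-v(t)|}.
$$
The functions $v,w$ are locally Lipschitz. At a point $s$ where both are differentiable, as $h\downarrow0$,
\begin{align*}
\theta(s-h,s+h)&=2h\,w(s)^2\big(1+2|v'(s)|h+o(h)\big),\\
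\theta(s-h,s)+\theta(s,s+h)&=2h\,w(s)^2\big(1+|v'(s)|h+o(h)\big).
\end{align*}
So (4) forces $v'=0$ almost everywhere, and $\rho_V(x)=\rho_V(y)$. By (\ref{anti}), $\sigma(X)=1$.

$(2)\Leftrightarrow(6)$. In dimension two this is the definition of a Radon plane, and Hilbert spaces have $k=1$. Let $k(X)=1$ and let $F\subset X$ be three--dimensional. Every plane in $F$ is $N(f)$ for a unit $f\in F^*$, and $f(x)=1$ for some unit $x\in F$. The projection $y\mapsto y-f(y)x$ onto this plane has norm one. By Proposition \ref{known} (2), $F$ is Euclidean. Hence $X$ satisfies the parallelogram law.
\end{proof}

We turn to the quantitative lower bound. The main step is in dimension three. Formally, to first order near a Euclidean norm, constancy of each $\rho_V$ says that $\log\|x\|$ satisfies the hypothesis of Gleason's theorem. The difficulty is that for a general norm the neglected term, called $\Delta$ below, can be as large as the first order term. Steps 1--3 remove it.

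\begin{proposition}\label{P2}
There is an absolute constant $C_1$ such that $\log d(F)\le C_1\log\sigma(F)$ for every three--dimensional real or complex normed space $F$.
\end{proposition}
\begin{proof}
Put $t=\log d(F)$ and $\varepsilon=\log\sigma(F)$. By Lemma \ref{Lsig}, $\varepsilon\le2t$, and $\sigma$ is continuous on the Banach--Mazur compactum. By Theorem \ref{T2}, $\varepsilon>0$ when $t>0$. So $t/\varepsilon$ is bounded on $\{t\ge t_0\}$ for each $t_0>0$, and it suffices to treat small $t$. Assume $0<t\le4^{-5}$.

Identify $F$ with $\K^3$ so that the Euclidean norm satisfies $|x|\le\|x\|\le e^t|x|$. In this proof orthogonality is Euclidean, inner products are linear in the first variable, and $\dist$ refers to $\|\cdot\|$. For $x\in\Sigma$ put $u(x)=\log\|x\|\in[0,t]$. For orthonormal $x,y$ put
$$
\Delta(y,x)=\log\frac{\|y\|}{\dist(y,[x])}\ge0.
$$
If $\|y+\lambda x\|=\dist(y,[x])$, then $1+|\lambda|^2\le e^{2t}$, that is, $|\lambda|\le r:=(e^{2t}-1)^{1/2}<1$.

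On each plane $V$, normalize $\omega$ to have modulus one on orthonormal bases. For such a basis $x,y$, (\ref{anti}) gives
\begin{equation}\label{rho}
\log\rho_V(x)=\Delta(y,x)-u(x)-u(y).
\end{equation}
Any two values of $\log\rho_V$ differ by at most $\varepsilon$. In particular,
\begin{equation}\label{swap}
|\Delta(y,x)-\Delta(x,y)|\le\varepsilon.
\end{equation}

\emph{Step 1. If $x,x'\in\Sigma$ are both orthogonal to $y\in\Sigma$, then}
\begin{equation}\label{lip}
|\Delta(y,x)-\Delta(y,x')|\le6t|x-x'|.
\end{equation}
Let $\xi=y+\lambda x$ attain $\dist(y,[x])$, and put $\xi'=y+\lambda x'$. Then $|\xi|=|\xi'|\ge1$ and $|\xi'-\xi|\le r|x-x'|\le2r$. Let $\langle\cdot,v\rangle$ be a functional of norm one on $F$ with $\langle\xi',v\rangle=\|\xi'\|$. Then $|v|\le e^t$, and $v=\alpha\xi'/|\xi'|+v_0$, where $\alpha=\|\xi'\|/|\xi'|\in[1,e^t]$ and $v_0$ is orthogonal to $\xi'$. Hence $|v_0|\le r$. Since $\re\langle\xi'-\xi,\xi'\rangle=\frac12|\xi'-\xi|^2$, we have
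\begin{align*}
\|\xi'\|-\|\xi\|&\le\re\langle\xi'-\xi,v\rangle\le\tfrac12e^t|\xi'-\xi|^2+r|\xi'-\xi|\\
&\le(e^t+1)r^2|x-x'|\le6t|x-x'|.
\end{align*}
Now $\Delta(y,x)-\Delta(y,x')\le\log(\|\xi'\|/\|\xi\|)$ and $\|\xi\|\ge1$. This and symmetry prove (\ref{lip}).

\emph{Step 2. For every $y_1\in\Sigma$ and $s>0$ there is $y'\in\Sigma$ such that $|y'-y_1|\le s$ and}
\begin{equation}\label{flat}
\Delta(y',z)\le t^2/s^2\quad\text{for all $z\in\Sigma$ orthogonal to $y'$.}
\end{equation}
Let $y'$ minimize $u(y)+(t/s)|y-y_1|$ on $\Sigma$. Comparison with $y_1$ gives $|y'-y_1|\le s$. Also $u(y)\ge u(y')-(t/s)|y-y'|$ for all $y\in\Sigma$. Let $|\lambda|\le1$ and $y=(y'+\lambda z)/(1+|\lambda|^2)^{1/2}$. Then $|y-y'|\le|\lambda|$, and
$$
\log\|y'+\lambda z\|=u(y)+\tfrac12\log(1+|\lambda|^2)\ge u(y')-\frac ts|\lambda|+\frac{|\lambda|^2}4\ge u(y')-\frac{t^2}{s^2}.
$$
As $\dist(y',[z])$ is attained with $|\lambda|\le r<1$, (\ref{flat}) follows.

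\emph{Step 3. For all orthonormal $x,y$,}
\begin{equation}\label{small}
\Delta(y,x)\le2\varepsilon+18t^{6/5}.
\end{equation}
Complete $x,y$ to an orthonormal basis $x,y,w$, and put $h=t^{1/5}\le\frac14$. Apply Step 2 with $y_1=(1-h^2)^{1/2}y+hw$ and $s=h^2$. The resulting $y'$ satisfies
$$
|\langle y',x\rangle|\le h^2,\qquad|\langle y',w\rangle|\ge\tfrac34h,\qquad|y'-y|\le h+2h^2\le\tfrac32h.
$$
Put $\beta=\langle y',x\rangle/\langle y',w\rangle$ and $z=(x-\bar\beta w)/(1+|\beta|^2)^{1/2}$. Then $z$ is orthogonal to both $y$ and $y'$, and $|z-x|\le|\beta|\le\frac43h$. Using (\ref{lip}) and (\ref{swap}) alternately, we obtain
\begin{align*}
\Delta(y,x)&\le\Delta(y,z)+8th\le\Delta(z,y)+8th+\varepsilon\\
&\le\Delta(z,y')+17th+\varepsilon\le\Delta(y',z)+17th+2\varepsilon.
\end{align*}
By (\ref{flat}), $\Delta(y',z)\le t^2/h^4=t^{6/5}$. This proves (\ref{small}).

\emph{Step 4. Correction of the Euclidean norm.} By (\ref{rho}) and (\ref{small}), the sums of $u$ over two orthonormal bases of the same plane differ by at most $3\varepsilon+18t^{6/5}$. Any two orthonormal bases $(x_i)$, $(y_i)$ of $\K^3$ are joined by three changes within planes. Indeed, choose $z\in\Sigma$ orthogonal to $x_3$ and $y_3$, and pass through orthonormal bases
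$$
(x_1,x_2,x_3)\to(z,z',x_3)\to(z,z'',y_3)\to(y_1,y_2,y_3).
$$
So Lemma \ref{LG} applies with $\eta=9\varepsilon+54t^{6/5}\le72t$. It gives a self--adjoint $H$ with $|u(x)-\langle Hx,x\rangle|\le C_0\eta$ on $\Sigma$. The Euclidean operator norm of $H$ is at most $(1+72C_0)t$. Hence, uniformly on $\Sigma$ and with absolute implied constants,
$$
\log|e^Hx|=\langle Hx,x\rangle+O(t^2),\qquad\Big|\log\frac{\|x\|}{|e^Hx|}\Big|\le C_0\eta+O(t^2).
$$
Since $x\mapsto|e^Hx|$ is a Euclidean norm, the definition of $d(F)$ yields
$$
t\le18C_0\varepsilon+108C_0t^{6/5}+O(t^2).
$$
For $t$ below an absolute constant, the last two terms total at most $t/2$. Then $t\le36C_0\varepsilon$.
\end{proof}

\begin{theorem}\label{T3}
There is an absolute constant $c>0$ such that every real or complex Banach space $X$ with $\dim X\ge3$ satisfies
$$
d_2(X)^c\le\sigma(X)\le d_2(X)^2
$$
and
\begin{equation}\label{main}
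\sigma(X)\ge d(F)^{c/\log_2n}\quad\text{for every subspace $F\subset X$ with $2\le n=\dim F<\infty$.}
\end{equation}
The same lower bounds hold for every constant $b_1$ for which $(\ref{err})$ is valid in the sense of Theorem \ref{T1} $(2)$.
\end{theorem}
\begin{proof}
The upper bound is Stern's \cite{St}, and also follows from Lemma \ref{Lsig}. Every plane $V\subset X$ lies in a three--dimensional subspace $F_0$. By Proposition \ref{P2}, $d(V)\le d(F_0)\le\sigma(X)^{C_1}$. Thus $d_2(X)\le\sigma(X)^{C_1}$, and Lemma \ref{Ldim} gives $d(F)\le\sigma(X)^{6C_1\log_2n}$. Take $c=1/(6C_1)$. The last sentence follows from $b_1\ge\sigma(X)$.
\end{proof}

The hexagonal plane shows that $\dim X\ge3$ is needed. We finish with two examples. The first shows that (\ref{main}) has the right dependence on both $d(F)$ and $n$.

\begin{example}\label{E1}
For $n\ge2$ and $1\le p\le\infty$,
$$
\sigma(\ell_p^n)=2^{|1-2/p|}=d(\ell_p^n)^{2/\log_2n}.
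$$
Indeed, over $\mathbb C$ the trilinear map $(f,x,y)\mapsto f(x)y-f(y)x$ has norm $1$ for $p=2$ and norm at most $2$ for $p=1,\infty$. Multilinear Riesz--Thorin interpolation gives $\sigma\le2^{|1-2/p|}$, and the real case follows by restriction. For $x=e_1$ and $y=2^{-1/p}(e_1+e_2)$ we have $\dist(y,[x])=2^{-1/p}$ and $\dist(x,[y])=2^{1/p-1}$, so Lemma \ref{Lsig} gives equality. Finally, it is classical that $d(\ell_p^n)=n^{|1/2-1/p|}$.

By Proposition \ref{P1} and Theorem \ref{T1}, the error bound with constant $\frac{1+\sqrt5}2$ in \cite[Proposition 3.2 (3)]{DXH} therefore holds for $X=\ell_p^n$ exactly when
$$
|1-2/p|\le\log_2\tfrac{1+\sqrt5}2,\quad\text{that is,}\quad1.180\ldots\le p\le6.541\ldots.
$$
By Theorem \ref{T2}, the norm bound of the same proposition holds only for $p=2$.
\end{example}

\begin{example}\label{E2}
Theorem \ref{T3} is false with $k$ in place of $\sigma$. Let $\frac32\le p<2$, and let $x\perp_By$ be unit vectors in $\ell_p^n$ with norming functionals $f_x,f_y$. Then $f_x(y)=0$, so
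$$
f_y(x)=f_y(x)-\overline{f_x(y)}=\sum_{x_iy_i\ne0}x_i\bar y_i\big(|y_i|^{p-2}-|x_i|^{p-2}\big).
$$
For $0<s\le1$ we have $0\le s^{p-1}-s\le(2-p)s^{1/2}\log(1/s)\le2-p$. So the $i$th term has modulus at most $(2-p)\max\{|x_i|,|y_i|\}^p$, and $|f_y(x)|\le2(2-p)$. The inequality $\|y+z\|^2+\|y-z\|^2\ge2\|y\|^2+2(p-1)\|z\|^2$ of \cite{BCL}, valid for all vectors of $\ell_p^n$, says that $s\mapsto\|y+sz\|^2-(p-1)s^2\|z\|^2$ is convex. Consequently
$$
\|y+\lambda x\|^2\ge1+2\re\big(\lambda f_y(x)\big)+(p-1)|\lambda|^2\ge1-8(2-p)^2.
$$
By (\ref{orth}), $k(\ell_p^n)=1+O((2-p)^2)$ as $p\uparrow2$. In particular, every plane in $\ell_p^3$ is the range of a projection of norm $1+O((2-p)^2)$, while $d(\ell_p^3)-1$ has order $2-p$. So no stability estimate for Proposition \ref{known} (2) can have the linear rate of Proposition \ref{P2}.
\end{example}

\end{document}
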